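# Exact minimax rates for the integrated conditional tail-index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heavy-tailed regression model in which Goegebeur, Guillou and Stupfler obtained a uniform rate for a kernel estimator of the conditional tail-index $\gamma$. We determine how far this rate can be improved when the target is the integral of $\gamma$ over a region. The covariate has a density bounded away from zero on $[0,1]^d$, and the functions in the model are $\eta$-Hölder with $\eta\le1$. The tail-index lies in $[\underline\gamma,\overline\gamma]$, and the Karamata function is uniformly $O(y^{-\rho})$. For known parameters and $\beta=\rho\underline\gamma$, the minimax risk has exact order $n^{-\beta/(2\beta+1)}$, $n^{-\beta/(2\beta+1)}\log n$ or $n^{-4/(4+2/\beta+d/\eta)}$, according as $\eta$ is above, equal to or below $d/(4+2/\beta)$. When $\eta<d/4$, this order cannot be reached from the exceedances of a deterministic threshold whose bias bound is as small as the error sought.

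**AMS Subject Classifications:** 62G32, 62C20, 62G05.

**Keywords:** Tail-index, minimax lower bound, integral functional, threshold.

## 1 Introduction

A survival function is heavy-tailed if it equals $y^{-1/\gamma}L(y)$, with $\gamma>0$ and $L$ slowly varying. The tail-index $\gamma$ is usually estimated from the exceedances of a threshold, as in Hill [11]. The threshold is raised until the bias caused by $L$ is no larger than the stochastic error. Without covariates this recipe is rate-optimal: under a second-order condition of index $\beta$, it gives the minimax rate $n^{-\beta/(2\beta+1)}$ (Hall and Welsh [10], Drees [5]).

With a random covariate $X\in\mathbb R^d$, the tail-index becomes a function. Its estimation was studied by Wang and Tsai [20], Daouia *et al.* [4], Gardes and Stupfler [6], Goegebeur *et al.* [7] and, under dependence, Bladt *et al.* [3]. Goegebeur, Guillou and Stupfler [8] gave an almost sure uniform rate for the kernel estimator of [7] on a compact set $\Omega$. A feature of their model is that the Karamata representation of $L$ is Hölder continuous in the covariate at every level $y\ge1$, not only far in the tail. In the class considered below, the best tuning of their Theorem 2 gives the rate $n^{-1/(2+1/\beta+d/\eta)}$ up to logarithms. This rate carries over to $\int_\Omega\gamma$, and hence to the mean tail-index of the region.

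Integration should improve the rate. The closest earlier work is that of de Haan and Zhou [9], who estimate the primitive of a time-varying tail-index by adding up local Hill estimators. They recover the usual extreme value rate for an equispaced design, under conditions that make the oscillation of $\gamma$ within a window negligible. Li and Peng [14] give bands and stability tests for a twice differentiable index. Peng *et al.* [15] show that, for particular forms of the bias, orthogonalization allows lower thresholds in specification tests. We know of no earlier result that identifies the smoothness needed to estimate $\int_\Omega\gamma$ at the covariate-free rate, or the optimal rate when that smoothness is lacking.

We answer both questions up to constants. For smooth integral functionals of a density, the critical smoothness is $d/4$ (Bickel and Ritov [1], Birgé and Massart [2], Kerkyacharian and Picard [13]). The same value appears in missing data problems (Robins *et al.* [16, 17]). Here it is strictly smaller, namely $d/(4+2/\beta)$, and a full factor $\log n$ is lost at that single value. The value $d/4$ remains an obstruction if the threshold is chosen by the usual recipe.

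Several of our tools are borrowed. Expansion around a pilot estimator, with truncation of the cubic term, comes from [13, 16], and the truncation is of the type introduced by Smolyak [18]. The lower bounds use random signs and a second moment computation, as in Ingster and Suslina [12]. The new elements are a truncation that acts on thresholds and bandwidths together, and least favourable laws that become exactly Pareto.

Section 2 contains the results and Section 3 their proofs. Four lemmas are deferred to the Appendix.

## 2 Main results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $S=[0,1]^d$ carry the supremum norm. Fix $\eta\in(0,1]$, $\rho>0$, $M>0$ and $0<\underline\gamma<\overline\gamma$. We denote by $\mathcal P$ the set of laws satisfying the following conditions.

**(SP)** $X$ has a density $f$ on $S$ and, for $x\in S$ and $y\ge1$,
$$\bar F(y|x):=\mathbb P(Y>y\,|\,X=x)=c_L(x)\,y^{-1/\gamma(x)}\exp\Big(\int_1^y\frac{\alpha(v|x)}v\,dv\Big).$$

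**(H)** The functions $f$, $\gamma$, $\log c_L$ and $\alpha(y|\cdot)$, $y\ge1$, are $\eta$-Hölder with constant $M$. Moreover $\underline\gamma\le\gamma\le\overline\gamma$, $|\log f|\le M$ and $|\log c_L|\le M$.

**(B)** $|\alpha(y|x)|\le My^{-\rho}$ for all $x\in S$ and $y\ge1$.

The first two conditions are (SP), (A₁) and (A₂) of [8], with a common exponent and fixed constants. The third quantifies the term $\bar\alpha$ in their bias condition (7). Put
$$b=\frac1\beta=\frac1{\rho\underline\gamma},\qquad D=\frac d\eta,\qquad D_*=4+2b,\qquad \frac1r=\max\Big\{2+b,\ 1+\frac b2+\frac D4\Big\}.$$
Let $\Omega\subset S$ be compact with nonempty interior. The target and the risk are
$$\Gamma=\int_\Omega\gamma(x)\,dx,\qquad \mathcal R(\hat\Gamma_n)=\sup_{P\in\mathcal P}\big(\mathbb E_P(\hat\Gamma_n-\Gamma)^2\big)^{1/2}.$$

**Theorem 1.** *As $n\to\infty$, the infimum of $\mathcal R(\hat\Gamma_n)$ over all estimators lies between two positive multiples of*
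$$R_n=\begin{cases}n^{-1/(2+b)}&\text{if }D<D_*,\\ n^{-1/(2+b)}\log n&\text{if }D=D_*,\\ n^{-4/(4+2b+D)}&\text{if }D>D_*.\end{cases}$$
*The lower bound remains true if it is known that $f\equiv c_L\equiv1$.*

Thus $R_n=n^{-r}$ unless $D=D_*$. The exponent $r$ is also optimal for uniform estimation of the primitive $\Gamma(x)=\int_{[0,x]}\gamma$, where $[0,x]=\prod_i[0,x_i]$.

**Corollary 1.** *The minimax root mean square of $\sup_{x\in S}|\hat\Gamma_n(x)-\Gamma(x)|$ over $\mathcal P$ lies between positive multiples of $R_n$ and $R_n(\log n)^d$.*

The next result concerns estimators that discard the values of the responses below a threshold.

**Theorem 2.** *Assume that $D>4$ and let $0<a<\underline\gamma$. There is $c>0$ such that, for large $n$, every estimator based on $(X_i,Y_i\vee n^a)_{i\le n}$ satisfies*
$$\mathcal R(\hat\Gamma_n)\ge c\,\big(n^{1-a/\underline\gamma}\big)^{-4/(4+D)}.$$
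*Consequently, let $r'>0$ and let $(\omega_n)$ be deterministic with $\omega_n^{-\rho}=O(n^{-r'})$. If an estimator based on $(X_i,Y_i\vee\omega_n)_{i\le n}$ has risk $O(n^{-r'})$, then*
$$r'\le\frac1{1+b+D/4}<r.$$

The requirement $\omega_n^{-\rho}=O(n^{-r'})$ is the analogue, over $\mathcal P$, of the restriction placed on $\bar\alpha$ in condition (7) of [8]. For $\eta<d/4$ it costs a power of $n$, whatever is done with the exceedances. For example, take $\eta=\beta=1$ and $d=5$. The exponent inherited from [8] is $1/8$, estimators obeying the bias requirement cannot exceed $4/13$, and the optimal exponent is $1/3$.

The informal reason is as follows. To reach an error $\varepsilon$, the linear part of the estimator needs a threshold $\omega$ with $\omega^{-\rho}\approx\varepsilon$. But exceedances favour covariate values with large tail probability. This creates a bias which is a product of two local errors, one on the tail-index and one on the tail probability. Errors of size $\sqrt\varepsilon$ are already visible at the threshold $\sqrt\omega$, where the data are far more numerous.

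The estimator below uses $\eta,\rho,\underline\gamma$ and $\overline\gamma$. We do not address adaptation or finite-sample performance.

## 3 Proofs of the main results

The positive constants $c,C$ do not depend on $n$, $x$ or $P\in\mathcal P$. All $O(\cdot)$ terms are uniform in $x$ and $P$, and $n$ is large. The Lebesgue measure of $A$ is $|A|$.

We start with the upper bound. Set $q=2^{-\eta}$, $\tau=\rho^{-1}\log(1/q)$ and $y_s=e^{s\tau}$ for integers $s\ge0$. Then $y_s^{-\rho}=q^s$ and $y_s^{-1/\underline\gamma}=q^{bs}$. Let $A_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. We call it a cube of level $j$; its volume is $q^{Dj}$. Define
$$p_s(x)=f(x)\bar F(y_s|x),\qquad p_{s,j}(x)=q^{-Dj}\int_{A_j(x)}p_s,\qquad p_{-1}=p_{-1,j}=1.$$

Let $\varepsilon=n^{-r}$ and let $J$ be the least even integer with $q^J\le\varepsilon$. Thus $q^J\asymp\varepsilon$ and $J\asymp\log n$. For $m=1,2,3$ put
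$$\mu_m=\frac mr-2-b-\frac{m-1}mD.$$
The definition of $r$ shows that these numbers are nonnegative and that
$$\mu_1>0\iff D>D_*,\qquad \mu_2>0\iff D<D_*,\qquad \mu_3>0.\tag{1}$$
Fix $\kappa>0$ such that $\kappa(b+D)$ is smaller than $1/4$ and than each positive $\mu_m$. Since $D\ge1$, we have $\kappa<1/4$. Since $4/r>2+b+D$, we may also fix $\nu\in(1/4,1/2)$ with $\nu r(2+b+D)<1$. Put
$$J'=\lfloor(1+\kappa)J\rfloor,\qquad j_0=\lceil\nu J\rceil,\qquad\delta=q^{j_0}.$$
A quantity is *negligible* if it is $O(\varepsilon n^{-c})$. For instance, $J^Cq^{J'}$ and $J^C\delta^4$ are negligible.

Take four disjoint blocks of $n'=\lfloor n/4\rfloor$ observations, numbered $0$ to $3$, and let
$$\hat p^{(i)}_{s,j}(x)=\frac{q^{-Dj}}{n'}\sum_{k\in\text{block }i}\mathbb 1\{X_k\in A_j(x),\ Y_k>y_s\}.$$
Block 0 provides a pilot estimator $\pi_s$ of $p_s$. We set $\pi_{-1}=1$ and
$$\pi_s=\hat p^{(0)}_{s,j_0}\quad(0\le s\le j_0),\qquad\hat\lambda=\log\frac{\pi_{j_0}}{\pi_{j_0-1}},\qquad\pi_s=\pi_{j_0}e^{(s-j_0)\hat\lambda}\quad(s>j_0).$$
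If one of these functions is undefined or vanishes somewhere, the final estimator is set to $0$. We write $\mathbb E_0$ and $\mathrm{Var}_0$ for moments given block 0.

The residuals of the pilot are
$$U_s=\log\frac{p_s}{\pi_s},\qquad g_s=U_s-U_{s-1},\qquad g=-\frac\tau\gamma-\hat\lambda,$$
and, for $j\ge j_0$,
$$U_{s,j}=\log\frac{p_{s,j}}{\pi_s},\qquad Z_{s,j}=e^{U_{s,j}}-1,\qquad\hat Z^{(i)}_{s,j}=\frac{\hat p^{(i)}_{s,j}}{\pi_s}-1.$$
For $j<j_0$ the last three functions are defined to be $0$. Finally, let $g_{s,j}=U_{s,j}-U_{s-1,j}$.

By Lemma 1, there is an event $\mathcal E$, determined by block 0 and of probability at least $1-e^{-n^c}$, on which
$$|g|+|g_s|+|g_{s,j}|\le C\delta,\qquad|g_{s,j}-g_s|\le Cq^j,\qquad|g_s-g|\le Cq^s\tag{2}$$
for all $s,j\ge0$. We work on $\mathcal E$ in Proposition 1 and in Lemmas 2 to 4. With $w=U_{J/2}+\sum_{s>J/2}(g_s-g)$, we have for all $s\ge0$
$$U_s=w+(s-J/2)g-\sum_{t>s}(g_t-g)=w+(s-J/2)g+O(q^s).\tag{3}$$
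Moreover $w$, $U_{s,j}$ and $Z_{s,j}$ are $O(J\delta)$ for $s\le2J$.

A *form* is a homogeneous polynomial $H$ of degree $m\in\{1,2,3\}$ in variables indexed by the pairs $(s,j)$ with $0\le s\le j\le2J$. Its coefficients are functions of $x$ that are computed from block 0 and are constant on cubes of level $j_0$. Their supremum norms must add up to $O(J^C)$ on $\mathcal E$. We write $H(U)$ and $H(Z)$ for its values at $(U_{s,j})$ and $(Z_{s,j})$. Ordering the factors of each monomial and substituting $\hat Z^{(i)}$ in the $i$th factor gives a statistic $\hat H$ with
$$\mathbb E_0\hat H=H(Z).$$

To a monomial with coefficient $a$ and indices $(s_1,j_1),\dots,(s_m,j_m)$ we assign the *cost*
$$\|a\|_\infty\sum_{\emptyset\ne I\subset\{1,\dots,m\}}(J\delta)^{m-\#I}\,V_I^{1/2},\qquad V_I=n^{-\#I}\,q^{-b\sum_Is_i-D\left(\sum_Ij_i-\max_Ij_i\right)}.\tag{4}$$
The cost of a form is the sum of the costs of its monomials. Lemma 2 shows that it controls the standard deviation of the integrals of $\hat H$.

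**Proposition 1.** *There is an estimator $\tilde\gamma_n$, constant on cubes of level $2J$, such that on $\mathcal E$ and for every Borel set $A\subset S$,*
$$\sup_S|\mathbb E_0\tilde\gamma_n-\gamma|\le CR_n,\qquad\mathrm{Var}_0\int_A\tilde\gamma_n\le CR_n^2\,|A|.$$

**Proof of Proposition 1.** We approximate $\gamma$ by a polynomial in $Z$ of small cost, one degree at a time. Since $\gamma=-\tau/(\hat\lambda+g)$,
$$\gamma=a_0+a_1g+a_2g^2+a_3g^3+O(\delta^4),\qquad a_k=\tau(-\hat\lambda)^{-k-1},\tag{5}$$
and the $a_k$ are bounded on $\mathcal E$. Below, $\mathrm{cub}(w,g)$ stands for a homogeneous cubic polynomial in $(w,g)$ whose coefficients are $O(J^C)$ and are known functions of $\hat\lambda$.

*Degree one.* By (2) and (3), for $s\le J'$,
$$Z_{s,2J}=e^{w+(s-J/2)g}-1+O(q^s).$$
Expanding the exponential to third order gives, for $2\le s\le J'$,
$$\begin{aligned}\nabla_s(Z)&:=Z_{s,2J}-Z_{s-1,2J}=g+wg+\Big(s-\frac{J+1}2\Big)g^2+\mathrm{cub}(w,g)+O(q^s+J^4\delta^4),\\ \nabla^2_s(Z)&:=\nabla_s(Z)-\nabla_{s-1}(Z)=g^2+\mathrm{cub}(w,g)+O(q^s+J^4\delta^4).\end{aligned}$$
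Define a linear form $\Lambda$ and a number $B$ by
$$\begin{aligned}&\Lambda=\nabla_J,&&B=(J-1)/2&&\text{if }D\le D_*,\\ &\Lambda=\nabla_{J'}-\Big(J'-\frac{J+1}2\Big)\nabla^2_{J'},&&B=0&&\text{if }D>D_*.\end{aligned}$$
In both cases $\Lambda(Z)=g+wg+Bg^2+\mathrm{cub}(w,g)+O(\varepsilon)$.

In the first case, the cost of $\Lambda$ is at most $C(nq^{bJ})^{-1/2}=O(\varepsilon)$. In the second, it is at most
$$CJ(nq^{bJ'})^{-1/2}\le CJ\varepsilon\,q^{(\mu_1-\kappa b)J/2},$$
which is negligible by (1). From (5) we get
$$\gamma=a_0+a_1\Lambda(Z)+\big[-a_1wg+(a_2-a_1B)g^2\big]+\mathrm{cub}(w,g)+O(\varepsilon).\tag{6}$$

*Degree two.* By (2) and (3),
$$g=g_{2J,2J}+O(q^{2J}),\qquad w=U_{2J,2J}-\tfrac32J\,g_{2J,2J}+O(Jq^{2J}).\tag{7}$$
Thus $g$ and $w$ are linear forms in $U$, up to negligible errors.

If $D<D_*$, then $\mu_2>0$. By (7) and Lemma 3, there is a quadratic form $Q$ of negligible cost such that $Q(U)$ differs negligibly from the bracket in (6).

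If $D\ge D_*$, take $Q=-a_1Q_1+(a_2-a_1B)Q_2$, with $Q_1,Q_2$ from Lemma 4. Its cost, and the difference between $Q(U)$ and the bracket, are $O((1+B)\varepsilon)=O(R_n)$.

*Degree three.* Since $Z_{s,j}=U_{s,j}+U_{s,j}^2/2+O(J^3\delta^3)$, the difference $Q(U)-Q(Z)$ is a cubic form in $U$ up to $O(J^C\delta^4)$. Together with (6) and (7), this gives a cubic form $H$ such that
$$\gamma=a_0+a_1\Lambda(Z)+Q(Z)+H(U)+O(R_n).$$
As $\mu_3>0$, Lemma 3 replaces $H$ by a cubic form $H^\sharp$ of negligible cost, with negligible error. Also $H^\sharp(U)=H^\sharp(Z)+O(J^C\delta^4)$. Hence
$$\tilde\gamma_n=a_0+a_1\hat\Lambda+\hat Q+\widehat{H^\sharp}$$
has conditional bias $O(R_n)$. The variance bound follows from Lemma 2. ∎

We turn to the lower bounds. We use the following standard form of the method of two fuzzy hypotheses (Tsybakov [19], Section 2.7.4). Suppose that two priors on $\mathcal P$ induce laws of the data at total variation distance at most $1/2$. Suppose also that, for some $z$, the event $\Gamma\le z$ has probability at least $7/8$ under one prior, and $\Gamma\ge z+2\Delta$ has probability at least $7/8$ under the other. Then every estimator errs by at least $\Delta$ with probability at least $1/8$ under some $P\in\mathcal P$.

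In all our constructions $X$ is uniform and $Y>1$, so that $f\equiv c_L\equiv1$. The conditional hazard rate of $\log Y$ at $t$ is $1/\gamma(x)-\alpha(e^t|x)$.

**Proposition 2.** *Assume that $D>2$. Let $h\to0$, $t_*$ and $T$ be sequences such that $1\le t_*\le T=O(t_*)$ and*
$$h^\eta\le e^{-\rho t_*},\qquad\big(ne^{-T/\underline\gamma}\big)^2h^{d+4\eta}\le1.\tag{8}$$
*Then every estimator based on $(X_i,Y_i\vee e^T)_{i\le n}$ has risk at least $ch^{2\eta}$. If $T=t_*$, this holds for every estimator based on the whole sample.*

**Proof of Proposition 2.** Place $N\asymp h^{-d}$ disjoint cubes of side $h$ in $\Omega$. Fix Lipschitz functions $\varphi,\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$, such that $\varphi\not\equiv0$ and $\chi=1$ on the support of $\varphi$. Let $\varphi_k,\chi_k$ be their rescaled copies on the $k$th cube.

Put $u=c_0h^\eta$ and $\theta_0=1/\underline\gamma-u$, where $c_0\in(0,1)$ will be chosen small. The constants $C$ below do not depend on $c_0$. Note that $uT\to0$ by (8). Let
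$$\zeta(t)=\begin{cases}t(t_*-T)/t_*,&0\le t\le t_*,\\ t-T,&t\ge t_*,\end{cases}\qquad\qquad\varsigma(t)=1\wedge(t-t_*+1)_+.$$
For $v\in\{0,u\}$ and $\xi\in\{-1,1\}^N$, define $P_{v,\xi}$ by
$$\bar F(e^t|x)=\exp\big(-\theta_0t+u\xi_k\varphi_k(x)\zeta(t)\big)\Big(1-\chi_k(x)\varsigma(t)\frac{v\xi_k}{1+v\xi_k}\Big)\tag{9}$$
on the $k$th cube, and by $\bar F(e^t|x)=e^{-\theta_0t}$ elsewhere.

*These laws belong to $\mathcal P$.* The hazard rate differs from $\theta_0$ by at most $Cu$, so it is positive. It is $Cu/h$-Lipschitz in $x$, and is therefore $\eta$-Hölder with constant $Cc_0$. For $t>t_*$ it equals $1/\gamma=\theta_0-u\sum_k\xi_k\varphi_k$, which lies in $[1/\overline\gamma,1/\underline\gamma]$. Thus $\alpha(e^t|x)=0$ for $t>t_*$, while $|\alpha(e^t|x)|\le Cu\le Cc_0e^{-\rho t}$ for $t\le t_*$. Conditions (H) and (B) follow for small $c_0$.

*The targets are separated.* Under the prior indexed by $v$, let the $\xi_k$ be independent with mean $v$. On the $k$th cube, $\gamma=(\theta_0+u\xi_k\varphi_k)/(\theta_0^2-u^2\varphi_k^2)$. Hence
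$$\Gamma=\Gamma_0+\varpi\sum_k\xi_k,\qquad\Gamma_0=|\Omega|/\theta_0+O(u^2),\qquad\varpi\asymp uh^d,\tag{10}$$
where $\Gamma_0$ and $\varpi$ do not depend on $(v,\xi)$. The two prior means of $\Gamma$ differ by $\varpi Nu\asymp u^2$. The prior standard deviations are $O(uh^{d/2})$, which is $o(u^2)$ because $D>2$.

*One observation has the same law under both priors.* We claim that, for $t\ge t_*$, the prior mean of (9) is
$$e^{-\theta_0t}\cosh\big(u\varphi_k(x)\zeta(t)\big).\tag{11}$$
Where $\varphi_k\ne0$, the last factor in (9) is $1/(1+v\xi_k)$. It turns the prior weights $(1+v\xi_k)/2$ into $1/2$, which gives (11). Where $\varphi_k=0$, the claim follows because $v\xi_k/(1+v\xi_k)$ has mean zero.

If $T=t_*$, then $\zeta=0$ on $[0,t_*]$, and the second argument gives (11) for $t<t_*$ as well. So in either observation scheme, the mean law $\bar P$ of one observation does not depend on $v$.

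*Both mixtures are close to $\bar P^{\otimes n}$.* Fix $v$ and express the response on the logarithmic scale. Above the $k$th cube, let $\mathsf p_\pm$ be the densities of one observation when $\xi_k=\pm1$, and let $\bar{\mathsf p}$ be the density of $\bar P$. In the censored scheme the dominating measure includes an atom at $t=T$. Put $\Psi_k=(\mathsf p_+-\mathsf p_-)/(2\bar{\mathsf p})$ above this cube and $\Psi_k=0$ elsewhere. Then
$$\frac{dP_{v,\xi}}{d\bar P}=1+\sum_k(\xi_k-v)\Psi_k,\qquad\int\Psi_k\,d\bar P=0,\qquad|\Psi_k|\le\frac{2|\mathsf p_+-\mathsf p_-|}{\mathsf p_++\mathsf p_-}\le\Big|\log\frac{\mathsf p_+}{\mathsf p_-}\Big|.$$

In the uncensored scheme, $\mathsf p_+=\mathsf p_-$ for $t<T-1$. For $t>T-1$,
$$|\log(\mathsf p_+/\mathsf p_-)|\le Cu(1+|t-T|),\qquad\mathsf p_\pm\le Ce^{-\theta_0T}e^{-(\theta_0-u)(t-T)}.$$
In the censored scheme these bounds hold for $t>T$, and the log-ratio at the atom is $O(ue^{-\theta_0T})$. In both cases
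$$\sigma^2:=\int\Psi_k^2\,d\bar P\le Ch^du^2e^{-T/\underline\gamma}.$$

Let $\xi'$ be an independent copy of $\xi$. The density of the mixture of the $P_{v,\xi}^{\otimes n}$ with respect to $\bar P^{\otimes n}$ has second moment
$$\mathbb E\Big(1+\sigma^2\sum_k(\xi_k-v)(\xi_k'-v)\Big)^n\le\prod_k\mathbb E\,e^{n\sigma^2(\xi_k-v)(\xi'_k-v)}\le e^{8Nn^2\sigma^4}\le e^{Cc_0^4},$$
by Hoeffding's lemma and (8). For small $c_0$, each mixture is thus within total variation $1/4$ of $\bar P^{\otimes n}$. The result follows from the separation established above. ∎

**Proof of Theorem 1.** For the upper bound, let $\hat\Gamma_n$ be the point of $[0,\overline\gamma]$ nearest to $\int_\Omega\tilde\gamma_n$. By Proposition 1, its mean squared error is at most $CR_n^2+\overline\gamma^2e^{-n^c}$.

For the lower bounds, consider two laws on $(0,\infty)$ whose hazard rates $\theta,\theta'$ are bounded away from $0$ and $\infty$. Their Kullback–Leibler divergence is
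$$\int_0^\infty e^{-\int_0^t\theta}\Big(\theta\log\frac\theta{\theta'}-\theta+\theta'\Big)dt\le\int_0^\infty e^{-\int_0^t\theta}\,\frac{(\theta-\theta')^2}{\theta'}\,dt.\tag{12}$$

*The case $D<D_*$.* This is the covariate-free bound of [10], and we recall the argument. Let $e^{-\rho t_*}=n^{-1/(2+b)}$ and $u=c_0e^{-\rho t_*}$. Take $\log Y$ independent of $X$, with hazard rate either $1/\underline\gamma$ or $1/\underline\gamma-u\mathbb 1\{t>t_*\}$. Both laws are in $\mathcal P$ for small $c_0$, and their values of $\Gamma$ differ by at least $cu$. By (12), the divergence between the two samples is at most $Cnu^2e^{-t_*/\underline\gamma}=Cc_0^2$. Pinsker's inequality concludes this case.

*The case $D>D_*$.* Apply Proposition 2 with
$$h^\eta=e^{-\rho t_*}=n^{-2/(4+2b+D)},\qquad T=t_*.\tag{13}$$
Since $e^{-T/\underline\gamma}=h^{\eta b}$, both parts of (8) are equalities, and $h^{2\eta}=R_n$.

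*The case $D=D_*$.* Keep (13) and the notation of the proof of Proposition 2. Now $nh^{\eta(4+2b)}=1$. Write $\Phi=\sum_k\varphi_k$. By (11), the hazard rate under $\bar P$ is
$$\theta(t,x)=\theta_0-u\Phi(x)\tanh\big(u\Phi(x)(t-t_*)_+\big),$$
which is $u^2$-Lipschitz in $t$. Let $P^\circ$ be the law with hazard rate $\theta(t\wedge2t_*,x)$. Its tail-index is $1/\theta(2t_*,x)\in[\underline\gamma,\overline\gamma]$, and
$$|\alpha(e^t|x)|\le u^2(2t_*-t)_+\le\rho^{-1}u^2e^{\rho(2t_*-t)}=\rho^{-1}c_0^2e^{-\rho t}.$$
For every $t\ge0$ the map $z\mapsto z\tanh(zt)$ is $2$-Lipschitz, so the Hölder constants are again at most $Cc_0$. Thus $P^\circ\in\mathcal P$ for small $c_0$.

The hazard rates under $P^\circ$ and $\bar P$ differ by at most $u^2(t-2t_*)_+$. By (12), the divergence between their $n$-fold products is at most
$$Cnu^4e^{-2t_*/\underline\gamma}=Cc_0^4\,nh^{\eta(4+2b)}=Cc_0^4.$$
For small $c_0$, the law $(P^\circ)^{\otimes n}$ is therefore within total variation $1/2$ of the mixture with $v=0$.

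Under that prior, (10) gives $\Gamma=|\Omega|/\theta_0+O(u^2)$ with probability tending to one. Under $P^\circ$, since $ut_*\to0$,
$$\Gamma-\frac{|\Omega|}{\theta_0}\ge\theta_0^{-2}\int_\Omega u\Phi\tanh(u\Phi t_*)\ge cu^2t_*.$$
The separation is thus of order $u^2t_*\asymp n^{-1/(2+b)}\log n$. ∎

**Proof of Corollary 1.** The lower bound is Theorem 1 with $\Omega=S$. For the upper bound, project $\int_{[0,x]}\tilde\gamma_n$ onto $[0,\overline\gamma]$. The bias and the event $\mathcal E^c$ contribute $O(R_n)$.

On $\mathcal E$, the function $\Xi=\tilde\gamma_n-\mathbb E_0\tilde\gamma_n$ is constant on cubes of level $2J$. So $|\int_{[0,x]}\Xi|$ is maximal at a vertex $x$ of one of them. By binary expansion, $[0,x]$ is then a disjoint union of dyadic boxes, up to a null set, with at most one box of each of $(2J+1)^d$ shapes. The boxes $A$ of a given shape partition $S$, whence
$$\mathbb E_0\max_A\Big(\int_A\Xi\Big)^2\le\sum_ACR_n^2|A|=CR_n^2.$$
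Minkowski's inequality over the shapes completes the proof. ∎

**Proof of Theorem 2.** For the first statement, apply Proposition 2 with
$$T=a\log n,\qquad h^\eta=\big(n^{1-a/\underline\gamma}\big)^{-2/(4+D)},\qquad t_*=T\wedge\big(\rho^{-1}\log h^{-\eta}\big).$$

For the second, let $0<a<\underline\gamma\wedge(r'/\rho)$. Then $\omega_n\ge n^a$ eventually, so the estimator is a function of $(X_i,Y_i\vee n^a)_{i\le n}$. Hence $r'(1+D/4)\le1-a/\underline\gamma$. Letting $a$ increase to its upper limit gives $r'(1+D/4)\le(1-br')_+$, so $r'\le1/(1+b+D/4)$. When $D>4$, the denominator exceeds both $2+b$ and $1+b/2+D/4$. ∎

## Appendix: Auxiliary results and proofs

We begin with the accuracy of the pilot. It matters that the constant in the middle bound of (2) does not grow with the threshold.

**Lemma 1.** *We have $p_s\ge cq^{bs}$ for all $s\ge0$. There is an event $\mathcal E$, determined by block 0 and of probability at least $1-e^{-n^c}$, on which the pilot is well defined and (2) holds.*

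**Proof of Lemma 1.** The first claim follows from (H) and $\int_1^\infty|\alpha(v|x)|\,dv/v\le M/\rho$.

Put $\lambda=-\tau/\gamma$, $\lambda_s=\log(p_s/p_{s-1})$ and $\lambda_{s,j}=\log(p_{s,j}/p_{s-1,j})$. Then $\lambda_0=\log(fc_L)$ and, for $s\ge1$,
$$\lambda_s=\lambda+\int_{y_{s-1}}^{y_s}\frac{\alpha(v|\cdot)}v\,dv.$$
Thus $|\lambda_s-\lambda|\le Cq^s$, and the $\lambda_s$ are $\eta$-Hölder with a common constant. Moreover $e^{\lambda_{s,j}(x)}$ is the average of $e^{\lambda_s}$ over $A_j(x)$ with weight $p_{s-1}$. Hence $|\lambda_{s,j}-\lambda_s|\le Cq^j$.

Let $\mathcal E$ be the event that $|\hat p^{(0)}_{s,j_0}/p_{s,j_0}-1|\le\delta$ on $S$ for all $0\le s\le j_0$. It involves $(j_0+1)\delta^{-D}$ binomial counts, each with mean at least $cn\delta^{b+D}$. Chernoff's bound gives
$$\mathbb P(\mathcal E^c)\le2(j_0+1)\delta^{-D}\exp(-cn\delta^{2+b+D}).$$
By the choice of $\nu$, the quantity $n\delta^{2+b+D}$ grows like a positive power of $n$.

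On $\mathcal E$, the function $\log(\pi_s/\pi_{s-1})$ is within $C\delta$ of $\lambda_{s\wedge j_0,j_0}$, and hence of $\lambda_s$. Likewise $|\hat\lambda-\lambda|\le C\delta$. For $j\ge j_0$ we have $g_{s,j}-g_s=\lambda_{s,j}-\lambda_s$, and for $s\ge j_0$ we have $g_s-g=\lambda_s-\lambda$. This proves the first bound in (2), and the other two in these ranges. For $j<j_0$ or $s<j_0$, they follow from the first. ∎

The next lemma justifies the definition of the cost.

**Lemma 2.** *For every form $H$ and Borel set $A\subset S$, we have $\mathrm{Var}_0\int_A\hat H\le C|A|\,\mathrm{cost}(H)^2$.*

**Proof of Lemma 2.** By Minkowski's inequality it is enough to treat one monomial. Let $e_i=\hat Z^{(i)}_{s_i,j_i}-Z_{s_i,j_i}$. Given block 0, these random functions are independent and centred, and
$$\hat H-H(Z)=a\sum_{I\ne\emptyset}\ \prod_{i\notin I}Z_{s_i,j_i}\prod_{i\in I}e_i.$$
With $(s,j)=(s_i,j_i)$,
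$$\mathbb E_0\,e_i(x)e_i(x')=\frac{q^{-Dj}p_{s,j}(x)\mathbb 1\{x'\in A_j(x)\}-p_{s,j}(x)p_{s,j}(x')}{n'\,\pi_s(x)\pi_s(x')}$$
if $j\ge j_0$, and $e_i=0$ otherwise. In the first case, $1/2\le p_{s,j}/\pi_s\le2$ and $p_{s,j}\ge cq^{bs}$. Therefore
$$|\mathbb E_0\,e_i(x)e_i(x')|\le\frac Cn\big(q^{-bs-Dj}\,\mathbb 1\{x'\in A_j(x)\}+1\big).$$

Multiply these bounds over $i\in I$, expand, and integrate in $x'$. The cubes $A_{j_i}(x)$ are nested, so the term indexed by a nonempty $I'\subset I$ contributes at most
$$Cn^{-\#I}\,q^{-b\sum_{I'}s_i-D\left(\sum_{I'}j_i-\max_{I'}j_i\right)}\le CV_I.$$
The empty set contributes at most $Cn^{-\#I}\le CV_I$. It remains to integrate over $x\in A$ and to use $Z_{s,j}=O(J\delta)$. ∎

We now show that forms of a noncritical degree can be made cheap. The proof coarsens the cubes and lowers the threshold at the same time.

**Lemma 3.** *Let $H$ be a form of degree $m$ with $\mu_m>0$. One can construct from its coefficients a form $H^\sharp$ of degree $m$ such that $H(U)-H^\sharp(U)$ and $\mathrm{cost}(H^\sharp)$ are negligible.*

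**Proof of Lemma 3.** For $0\le s\le j\le2J$ and $0\le\ell\le j$, set
$$U_{s,j}^{[\ell]}=\sum_{t=0}^sg_{t\wedge\ell,\ell},\qquad U_{s,j}^{[-1]}=0.$$
This is a linear form in variables whose second index is $\ell$. We have $U_{s,j}^{[0]}=0$ and, because $s\le j$, $U_{s,j}^{[j]}=U_{s,j}$. By (2), $|U_{s,j}^{[\ell]}-U_s|\le CJq^\ell$. Thus
$$U_{s,j}=\sum_{\ell=0}^j\big(U_{s,j}^{[\ell]}-U_{s,j}^{[\ell-1]}\big),$$
and the $\ell$th increment is $O(Jq^\ell)$.

Substitute these sums in $H$ and expand. Let $H^\sharp$ consist of the products of increments with $\ell_1+\dots+\ell_m\le J'$. The discarded terms add up to $O(J^Cq^{J'})$, which is negligible.

Each monomial of $H^\sharp$ satisfies $\sum s_i\le\sum j_i\le J'$. If $\#I=k$, then $\sum_Ij_i-\max_Ij_i\le(k-1)J'/k$. Since $n^{-1}\asymp q^{J/r}$,
$$V_I\le n^{-k}q^{-(b+D(k-1)/k)J'}\le C\varepsilon^2q^{(\mu_k-\kappa(b+D))J}.$$
For $k=m$ the exponent is positive, so $V_I^{1/2}$ is negligible. For $k<m$, the corresponding term in (4) carries a further factor $J\delta\le Jq^{\nu J}$. That term is negligible because $\mu_k\ge0$ and $\kappa(b+D)<\nu$. Finally, the coefficients of $H^\sharp$ have total size $O(J^C)$. ∎

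The last lemma treats the quadratic terms when $\mu_2=0$, where no logarithm may be wasted.

**Lemma 4.** *Assume that $D\ge D_*$. There are quadratic forms $Q_1,Q_2$, with deterministic coefficients and cost $O(\varepsilon)$, such that $Q_1(U)=wg+O(\varepsilon)$ and $Q_2(U)=g^2+O(\varepsilon)$.*

**Proof of Lemma 4.** Let $\vartheta=b/(2D)\le1/4$. For $\ell\ge0$ define
$$G_\ell=g_{\ell,\ell},\qquad W_\ell=\sum_{s=0}^\ell g_{s,\,\ell+\lfloor\vartheta(\ell-s)\rfloor}+(J/2-\ell)G_\ell,$$
and put $G_{-1}=W_{-1}=0$. Lower thresholds are given finer cubes in $W_\ell$, so the errors from (2) form a geometric series. With $k_\ell=1+|\ell-J/2|$, relations (2) and (3) give
$$|G_\ell-g|\le Cq^\ell,\qquad|W_\ell-w|\le Ck_\ell q^\ell.$$
The increments $\Delta G_\ell=G_\ell-G_{\ell-1}$ and $\Delta W_\ell=W_\ell-W_{\ell-1}$ obey the same bounds. Hence
$$wg=\sum_{\ell,\ell'\ge0}\Delta W_\ell\,\Delta G_{\ell'},$$
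with absolute convergence. Set
$$\psi=\ell+\ell'-J-\kappa|\ell-\ell'|,\qquad Q_1(U)=\sum_{\psi\le0}\Delta W_\ell\,\Delta G_{\ell'}.$$
If $\psi\le0$, then $\ell\vee\ell'\le J/(1-\kappa)\le(1+2\kappa)J$. All indices involved are thus at most $(1+\vartheta)(1+2\kappa)J\le2J$, and $Q_1$ is a form.

Since $|\ell-J/2|+|\ell'-J/2|\le|\psi|+|\ell-\ell'|$, for every fixed $c>0$ we have
$$\sum_{\ell,\ell'\ge0}k_\ell\,q^{c(|\psi|+|\ell-\ell'|)}=O(1).\tag{14}$$
In particular,
$$|Q_1(U)-wg|\le Cq^J\sum_{\psi>0}k_\ell\,q^{\psi+\kappa|\ell-\ell'|}=O(\varepsilon).$$

We now bound the cost. A variable $(s,j)$ of $\Delta W_\ell$ satisfies $s\le\ell$ and $j\le\ell+\vartheta(\ell-s)$. For each $s$, the coefficients of these variables have total size $O(k_\ell)$. A variable $(s',j')$ of $\Delta G_{\ell'}$ satisfies $s'\le j'\le\ell'$, and these coefficients have total size $O(1)$.

For the product of two such variables, $j\wedge j'\le\ell\wedge\ell'+\vartheta(\ell-s)$. When $\psi\le0$, it follows that
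$$\begin{aligned}V_{\{1,2\}}&\le n^{-2}\,q^{-b(\ell+\ell')-D(\ell\wedge\ell')}\,q^{b(\ell-s)/2}\\ &=n^{-2}q^{-(b+D/2)J}\;q^{(b+D/2)|\psi|+(D/2-\kappa(b+D/2))|\ell-\ell'|}\;q^{b(\ell-s)/2}.\end{aligned}$$
Here $n^{-2}q^{-(b+D/2)J}=O(\varepsilon^2)$ because $\mu_2=0$, and $D/2-\kappa(b+D/2)\ge1/4$. Take square roots, sum over $s\le\ell$ and apply (14). This shows that the terms of (4) with $I=\{1,2\}$ contribute $O(\varepsilon)$ in total.

The terms with $\#I=1$ contribute at most
$$J^C\delta\,\big(nq^{b(1+2\kappa)J}\big)^{-1/2}\le CJ^C\varepsilon\,q^{(\nu-\kappa b)J},$$
which is negligible. Thus $\mathrm{cost}(Q_1)=O(\varepsilon)$.

Every bound used for $\Delta W_\ell$ also holds for $\Delta G_\ell$. The same proof therefore applies to $Q_2(U)=\sum_{\psi\le0}\Delta G_\ell\,\Delta G_{\ell'}$. ∎
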